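# Estimating Structurally Similar Ising Models: Optimal Sample Complexity of the Edge-bounded Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two ferromagnetic Ising models on $p$ nodes have unknown graphs with at most $k$ edges each, and the graphs agree on a known set of $q$ nodes. Sihag and Tajer gave necessary and sufficient conditions on the number of samples for recovering both graphs. When the couplings are of constant size and the degrees are unrestricted, their necessary condition is exponential in $\sqrt k$ and their sufficient condition is exponential in $k$. This paper provides matching conditions. For couplings in a fixed interval $[\lambda,\beta]$, and with enough nodes to host $k$ disjoint edges, the sample complexity at error probability $\varepsilon$ is $\Theta(\log p+\Lambda_k(\beta)\log(1/\varepsilon))$, where $\Lambda_k(\beta)$ is an extremal ratio of partition functions. Its exponential rate in $k$ equals $\frac14\log\cosh4\beta$ for $\beta\ge0.61$, and is asymptotic to $c_*\beta^2$ as $\beta\to0$, for an explicit constant $c_*\approx4.66$. For fixed $k$ and $q<p$, the sample complexity is $(1+o(1))[\log p+\log(p-q)]/(\lambda\tanh\lambda-\log\cosh\lambda)$, which determines the gain due to structural similarity to leading order.**

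***Index Terms*—Ising models, joint structure learning, sample complexity, correlation inequalities.**

## I. Introduction

The graph of a Markov random field records which variables interact directly. Recovering it from independent samples is a basic problem in high-dimensional statistics. Its difficulty is measured by the number of samples that the best decoder needs in the worst case over a class of models.

**Structurally similar models.** When one system is observed through two modalities, the two resulting graphs may share a part. Sihag and Tajer [1] formalized this by requiring the graphs to coincide on a known set of $q$ out of $p$ nodes. They studied joint recovery in degree-bounded and edge-bounded classes of Ising and Gaussian models.

**Gaps in the edge-bounded Ising class.** Let $k$ bound the number of edges, let $\lambda$ be the minimum coupling, and let $\vartheta$ bound the total coupling at a node. The necessary condition in [1, Theorem 2] has a term of order $\log(p-q)/(\lambda\tanh\lambda)$ and a term exponential in $\lambda\sqrt k$. The sufficient condition stated in [1, Theorem 4] is of order $ke^{2\vartheta}\log p/\sinh^2(\lambda/4)$, and $\vartheta$ can equal $\lambda k$ even when all couplings equal $\lambda$. The two conditions are shown to agree in order when $k$ is fixed, $\lambda=O(1/p)$, and $q=\Theta(p)$ [1, Theorem 5]. In this paper, we determine the dependence on $k$ in the exponential regime, and the leading constant when $k$ is fixed.

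### A. Related Literature

The conditions in [1] extend the single-graph conditions of Santhanam and Wainwright [2], whose exponential lower bound comes from cliques with one edge removed. The necessary conditions stated for the edge-bounded class by Tandon et al. [3] and by Scarlett and Cevher [4] are also exponential in $\lambda\sqrt k$.

For other classes, [3] and [4] use the fact that many parallel paths between two nodes conceal an edge between them. A related example appears in [5]. Applied to the edge-bounded class with all couplings equal to $\beta$, that device gives a lower bound with exponent $\frac k2\log\cosh2\beta$. It is the closest precursor of our construction. The optimal exponent turns out to be strictly larger for every $\beta$.

On the algorithmic side, interaction screening [6], multiplicative weights [7], and logistic regression [8] have guarantees of the form $e^{O(\beta k)}\log p$, up to polynomial factors, for $k$-edge models with couplings at most $\beta$. In these guarantees the exponent is linear in $\beta$, and the exponential factor multiplies $\log p$. Our results show that the exponent is quadratic for small $\beta$, and that the two costs add.

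Several of our tools are known:

- Thresholding correlations is analyzed in [5].
- Separating two models by resampling a few spins is used in [2] and [7].
- Minimum distance estimation over likelihood-ratio sets is due to Yatracos [9] and was applied to Ising models in [10]. We combine it with the relative deviation bound of [11].
- The mean-field bound on the magnetization is due to Thompson [12].

### B. Contributions

We reduce the dependence on $k$ to an extremal problem: with a budget of $k$ edges, by how much can four aligned spins increase the partition function of a ferromagnet? The answer $\Lambda_k(\beta)$ governs both the necessary and the sufficient conditions. The main new step is a separation bound (Lemmas 5 and 6). It shows that any two models with different graphs have visibly different likelihoods on an event of probability at least of order $1/\Lambda_k(\beta)$.

Theorem 4 collects the consequences:

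1. the leading constant for fixed $k$, for every $q$;
2. the sample complexity up to constant factors, jointly in $p,q,k,\varepsilon$, for couplings in a fixed interval;
3. the exact exponent when the couplings vary with $k$;
4. the exact exponent when $\vartheta$ is a prescribed multiple of $k$.

The results concern the edge-bounded Ising class. The exponential lower bounds require $k\le p/2$, and our decoders, like the maximum likelihood decoder of [1], use exhaustive search.

### C. Connection to Single-graph Estimation

For $q=0$ the two graphs are unrelated, and our proofs apply equally to one graph. To our knowledge, items 2–4 are new in that setting as well. For $q>0$, similarity reduces the coefficient of $\log p$ by a factor between one and two, and it leaves the exponent in $k$ unchanged.

## II. Background and Problem Formulation

### A. Ising Models

Let $V=\{1,\dots,p\}$ with $p\ge2$. Nonnegative couplings $\theta=(\theta_{uv})$ define the distribution

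$$P_\theta(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{-1,1\}^V.$$

The graph of $\theta$ has edge set $E(\theta)=\{uv:\theta_{uv}>0\}$.

We use the Griffiths inequalities [13]. For an Ising model with nonnegative couplings and nonnegative external fields, and for $x_B=\prod_{v\in B}x_v$,

$$\mathbb E[x_B]\ge0,\qquad \mathbb E[x_Bx_{B'}]\ge\mathbb E[x_B]\,\mathbb E[x_{B'}].\tag{1}$$

Consequently, $\mathbb E[x_B]$ is nondecreasing in every coupling.

### B. Similarity Model and the Edge-bounded Class

Fix a known set $V_{\rm s}\subseteq V$ of size $q$. A pair of nodes is *shared* if both lie in $V_{\rm s}$. Let $0<\lambda\le\beta\le\vartheta$, $\gamma\in[0,1]$, and $\bar\gamma=1-\gamma$.

**Definition 1** (Edge-bounded class). *Let $\mathcal M$ be the set of models $\theta$ with at most $k$ edges, all nonzero couplings in $[\lambda,\beta]$, and $\max_u\sum_v\theta_{uv}\le\vartheta$. The class $\mathcal I^k_{q,\gamma}(\lambda,\beta,\vartheta)$ consists of the pairs $(\theta_1,\theta_2)\in\mathcal M^2$ whose graphs have the same shared edges, and in which each graph has at most $\gamma k$ shared and at most $\bar\gamma k$ non-shared edges.*

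Setting $\beta=\vartheta$ gives the class $\mathcal I^k_{q,\gamma}(\lambda,\vartheta)$ of [1], with the edge budgets read as upper limits, as in the proofs there. Setting $\vartheta=\beta k$ leaves the degrees unrestricted.

To avoid degenerate classes, we assume $\bar\gamma k\ge1$ if $q<p$, and $\gamma k\ge1$ if $q=p$. The exponential lower bounds also use the condition

$$q\ge2\gamma k\qquad\text{and}\qquad p-q\ge2\bar\gamma k.\tag{2}$$

### C. Recovery Criterion

A decoder observes $n$ samples from each of $P_{\theta_1}$ and $P_{\theta_2}$, all independent. It knows the class but not the couplings.

**Definition 2** (Sample complexity). *For $\varepsilon\in(0,\frac14]$, let $n^*$ be the least $n$ for which some decoder returns $(E(\theta_1),E(\theta_2))$ with probability at least $1-\varepsilon$ for every pair in the class.*

Throughout, $b=\min\{\beta,1\}$, $\tilde\lambda=\min\{\lambda,1\}$, and

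$$L\triangleq\log p+\log\max\{p-q,1\},\qquad D=D(\lambda)\triangleq\lambda\tanh\lambda-\log\cosh\lambda.$$

Since $D(\lambda)=\int_0^\lambda s\operatorname{sech}^2s\,ds\le\log2$, the function $D$ is increasing and

$$\lambda^2\operatorname{sech}^2\lambda\le2D,\qquad \tilde\lambda^2/5\le D\le\tilde\lambda^2.\tag{3}$$

### D. Marked Graphs

For a finite graph $H$ with $e(H)$ edges, let $\langle\cdot\rangle_H$ denote expectation under the zero-field Ising model on $H$ with all couplings equal to $\beta$.

**Definition 3** (Marked graph). *A marked graph is a pair $(H,A)$ with $A\subseteq V(H)$. Its cost and gain are*

$$K(H,A)\triangleq e(H)+4|A|,\qquad R(H,A)\triangleq\Big\langle\exp\Big(4\beta\sum_{v\in A}y_v\Big)\Big\rangle_H .$$

*With suprema taken over marked graphs of positive cost, and for $\tau>0$, define*

$$\Lambda_k(\beta)\triangleq\max_{K(H,A)\le k}R(H,A),\qquad \kappa(\beta)\triangleq\sup\frac{\log R(H,A)}{K(H,A)},$$

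$$\kappa(\beta,\tau)\triangleq\sup\frac{\log R(H,A)}{\max\{K(H,A),\,|A|/\tau\}}.$$

The cost is the number of edges after four new nodes are joined to all of $A$. Note that $\kappa(\beta,\tau)=\kappa(\beta)$ for $\tau\ge\frac14$, and that $\Lambda_k\le e^{\kappa(\beta)k}\le e^{\beta k}$.

**Lemma 1.** *For every marked graph with cost $K>0$ and gain $R$, we have $\Lambda_k\ge R^{\lfloor k/K\rfloor}$. Moreover,*

$$\Lambda_k\ge(\cosh4\beta)^{\lfloor k/4\rfloor},\qquad \log\cosh4\beta\ge3\beta b,\qquad\Lambda_{k+1}\le e^{4\beta}\Lambda_k,\tag{4}$$

*and for every graph $H$ and field $g\ge0$,*

$$\langle e^{g\cdot y}\rangle_H\le(1+\tanh\beta)^{e(H)}\prod_v\cosh g_v.\tag{5}$$

*Proof.* Under disjoint unions, costs add and gains multiply. This gives the first claim, and a single marked node gives the first part of (4). The second part holds because $x^{-2}\log\cosh x$ decreases, $x^{-1}\log\cosh x$ increases, and $\log\cosh4>3$.

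Let $t=\tanh\beta$, and let $H'$ be $H$ without the edge $uv$. By (1),

$$\langle e^{g\cdot y}\rangle_H=\frac{\langle(1+ty_uy_v)e^{g\cdot y}\rangle_{H'}}{1+t\langle y_uy_v\rangle_{H'}}\le(1+t)\langle e^{g\cdot y}\rangle_{H'}.$$

Iterating gives (5). Deleting an edge or unmarking a node lowers the cost and divides the gain by at most $e^{4\beta}$, which gives the last part of (4). □

## III. Main Results

### A. Necessary Conditions

**Theorem 1** (Necessary conditions). *The class $\mathcal I^k_{q,\gamma}(\lambda,\beta,\vartheta)$ satisfies the following.*

1. *For all values of the parameters, $n^*\ge(L-\sqrt{8L}-3)/D$.*
2. *If $\vartheta=\beta k$, condition (2) holds, and $kb^2\ge256$, then*
$$n^*\ge\frac12\Lambda_{k_0}(\beta)\log\frac1{2\varepsilon},\qquad\text{where }k_0\triangleq k-\lceil68/b\rceil.$$
3. *If $\vartheta=\tau\beta k$ with $\tau,\beta,\varepsilon$ fixed, and (2) holds, then $\log n^*\ge(\kappa(\beta,\tau)-o(1))k$ as $k\to\infty$.*

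*Proof.* See Section IV. □

Each ensemble in the proof uses a single coupling value. Hence the theorem remains valid when the decoder is told the couplings.

### B. Sufficient Conditions

**Theorem 2** (Sufficient conditions). *Let $\ell=\log(10k/\varepsilon)$. Some decoder has error probability at most $\varepsilon$ on $\mathcal I^k_{q,\gamma}(\lambda,\beta,\vartheta)$ whenever*

$$n\ge\max\Big\{\frac{(\sqrt L+5\sqrt\ell)^2}{D},\ n_0\Big\},$$

*where $n_0$ can be either of the following.*

1. *$n_0=Ck^5e^{17\beta}\tilde\lambda^{-2}\,\bar\Lambda\log(1/\varepsilon)$. Here $C$ is an absolute constant, $\bar\Lambda=\min\{\Lambda_k(\beta),e^{\kappa(\beta,\tau)k}\}$, and $\tau=\vartheta/(\beta k)$.*
2. *$n_0=C(\lambda,\beta)\,\Lambda_k(\beta)\log(1/\varepsilon)$, where the constant depends only on $\lambda$ and $\beta$.*

*Proof.* See Section V. □

Neither choice of $n_0$ depends on $p$ or $q$.

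### C. Optimal Sample Complexity

To compare the two sets of conditions, we first evaluate the growth of $\Lambda_k$.

**Theorem 3** (The exponent). *Let $c_*\triangleq8\max_{z>0}z^{-1}\tanh^2z=4.66\ldots$*

1. *If $\beta\ge0.61$, then $(\cosh4\beta)^{\lfloor k/4\rfloor}\le\Lambda_k(\beta)\le(\cosh4\beta)^{k/4}$, and $\kappa(\beta)=\frac14\log\cosh4\beta$.*
2. *For every $\beta$, we have $\frac14\log\cosh4\beta\le\kappa(\beta)\le c_*\beta^2$. As $\beta\to0$, $\kappa(\beta)/\beta^2\to c_*$.*
3. *Along any sequence of $(k,\beta)$ with $kb^2\to\infty$, we have $\log\Lambda_k(\beta)=(1+o(1))\kappa(\beta)k$.*

*Proof.* See Appendix A. □

We do not have a closed form for $\kappa(\beta)$ when $\beta<0.61$. The next theorem, which is our main result, holds for every $\beta$.

**Theorem 4** (Optimal sample complexity). *Consider the class $\mathcal I^k_{q,\gamma}(\lambda,\beta,\vartheta)$, and assume (2) in parts 2–4.*

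1. *Fix $k,\beta,\varepsilon$. As $p\to\infty$, uniformly in $q,\gamma,\lambda,\vartheta$,*
$$n^*=(1+o(1))\,\frac{\log p+\log\max\{p-q,1\}}{\lambda\tanh\lambda-\log\cosh\lambda}.$$
2. *Let $\vartheta=\beta k$ and $kb^2\ge256$. With constants depending only on $\lambda$ and $\beta$,*
$$n^*=\Theta\Big(\log p+\Lambda_k(\beta)\log\frac1\varepsilon\Big).$$
3. *Fix $\varepsilon$, let $\vartheta=\beta k$, and let the other parameters vary so that $kb^2/\log(2k/\tilde\lambda)\to\infty$ and $\log\log p=o(\kappa(\beta)k)$. Then*
$$\log n^*=(1+o(1))\,\kappa(\beta)k.$$
4. *Fix $\lambda,\beta,\tau,\varepsilon$, and let $\vartheta=\tau\beta k$. If $k\to\infty$ and $\log\log p=o(k)$, then $\log n^*=(\kappa(\beta,\tau)+o(1))k$.*

*Proof.* See Appendix B. □

Two consequences are immediate.

**Corollary 1** (Dependence on $q$). *Fix $k,\beta,\varepsilon$, and let $p-q=p^{\alpha+o(1)}$ with $\alpha\in[0,1]$. The ratio of $n^*$ to the sample complexity for two unrelated graphs ($q=0$) tends to $(1+\alpha)/2$. If $\lambda=a/p$ for a constant $a$, then $n^*\sim2(1+\alpha)a^{-2}p^2\log p$.*

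For the edge-bounded class, this supplies the leading constant in the law $\Theta(p^2\log p)$ of [1, Theorem 5].

**Corollary 2** (Dependence on $k$ and $\gamma$). *Under the assumptions of Theorem 4, part 2, with $\varepsilon$ fixed and $\beta\ge0.61$, we have $n^*=\Theta\big(\log p+(\cosh4\beta)^{k/4}\big)$ for every $\gamma$.*

Table I compares these results with the conditions stated in [1].

**TABLE I.** Summary for fixed $\varepsilon$. The last two rows assume $\lambda=\beta$, $\vartheta=\beta k$, condition (2), and $p$ polynomial in $k$.

| Regime | Necessary in [1] | Sufficient in [1] | This paper (both) |
|---|---|---|---|
| $k,\vartheta$ fixed, $\lambda\to0$ | $\Omega(\lambda^{-2}\log(p-q))$ | $O(\lambda^{-2}\log p)$ | $(2+o(1))\lambda^{-2}L$ |
| $\beta\ge0.61$ fixed | $e^{\Theta(\beta\sqrt k)}$ | $O(ke^{2\beta k}\log p)$ | $\Theta((\cosh4\beta)^{k/4})$ |
| $\sqrt{(\log k)/k}\ll\beta\ll1$ | $e^{O(\beta\sqrt k)}\operatorname{poly}(k)$ | $e^{(2+o(1))\beta k}$ | $e^{(c_*+o(1))\beta^2k}$ |

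## IV. Proofs of Necessary Conditions

### A. Ensemble 1: One Edge

We apply the standard change-of-measure argument to single-edge graphs, which are also used in [1] and [2].

Suppose $q<p$. Let the second graph be empty, and let the first consist of one non-shared edge $uv$ with coupling $\lambda$. There are $N=(p-q)(p+q-1)/2\ge e^L/4$ choices.

Let $Q_{uv}$ be the law of the data, and let $Q_0$ be the law when both graphs are empty. The log-likelihood ratio $T=\log(dQ_{uv}/dQ_0)$ is a sum of $n$ independent copies of $\lambda x_ux_v-\log\cosh\lambda$. Under $Q_{uv}$ it has mean $nD$ and, by (3), variance at most $2nD$. With $\xi=nD+\sqrt{8nD}$, Chebyshev's inequality gives $Q_{uv}(T>\xi)\le\frac14$.

If $B_{uv}$ is the event that the decoder outputs this pair of graphs, then

$$\tfrac12\le Q_{uv}(B_{uv})\le\tfrac14+e^\xi Q_0(B_{uv}).$$

The events $B_{uv}$ are disjoint, so averaging gives $e^\xi\ge N/4$. Hence

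$$nD+\sqrt{8nD}\ge L-3.\tag{6}$$

If $q=p$, place the same edge in both graphs. The argument then applies with $2n$ in place of $n$ and $N=\binom p2\ge e^{2L}/4$, and it again implies (6).

Finally, either $nD\ge L$, or (6) gives $nD\ge L-3-\sqrt{8L}$. This proves part 1 of Theorem 1.

### B. Ensemble 2: Four Hubs

Given a marked graph $(H,A)$, add four nodes $1,2,3,4$, called hubs, and join each of them to every node of $A$. Let $G$ contain in addition the edges $12$ and $34$. Let $G'$ contain instead the edges $14$ and $23$. All couplings equal $\beta$. The union $G^+=G\cup G'$ has $K(H,A)+4$ edges.

**Lemma 2.** *If the pairs $(G,G)$ and $(G',G')$ both belong to the class, then $n^*\ge\frac12R(H,A)\log\frac1{2\varepsilon}$.*

*Proof.* Let $P$ and $P'$ be the two distributions, and let $s_1,\dots,s_4$ be the hub spins. Exchanging hubs $1$ and $3$ maps $G$ to $G'$, so the partition functions agree. Therefore

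$$\log(P/P')=\beta(s_1-s_3)(s_2-s_4),$$

which is positive only if $s_1=s_2=-s_3=-s_4$.

In these two hub configurations, the fields exerted on $A$ cancel. Their total weight is $2e^{2\beta}Z_H$, where $Z_H$ is the partition function of $H$. The two constant hub configurations have total weight $2e^{2\beta}Z_HR$, where $R=R(H,A)$. Hence the total variation distance between $P$ and $P'$ is at most $1/(1+R)$.

Couple each of the $2n$ samples optimally. The two data sets then coincide with probability at least $(R/(1+R))^{2n}\ge e^{-2n/R}$. This probability is a lower bound on the sum of the two error probabilities, so $2\varepsilon\ge e^{-2n/R}$. □

The next lemma places $G^+$ within the two edge budgets. For a node set $U$, let $e(U)$ be the number of edges of $G^+$ inside $U$.

**Lemma 3.** *Assume (2), and let $G^+$ have at most $k-\Delta$ edges. Suppose that $e(U)\le\gamma k$, and that either $e(U)\ge\gamma k-\Delta$ or $U$ contains all nodes. Then $G^+$, without its isolated nodes, can be placed in $V$ with at most $\gamma k$ shared and at most $\bar\gamma k$ non-shared edges.*

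*Proof.* At most $\bar\gamma k$ edges are not inside $U$. Put the endpoints of the edges inside $U$ in $V_{\rm s}$; there are at most $2\gamma k\le q$ of them. Each remaining non-isolated node lies on an edge that is not inside $U$. There are at most $2\bar\gamma k\le p-q$ such nodes, and we put them in $V\setminus V_{\rm s}$. □

*1) Proof of Theorem 1, part 2:* Let $(H,A)$ attain $\Lambda_{k_0}$, and set $\Delta=64/b$. Then $G^+$ has at most $k_0+4\le k-\Delta$ edges. The assumption $kb^2\ge256$ gives $k\ge256$ and $k_0\ge k/2$. By (4),

$$4\beta|A|\ge\log\Lambda_{k_0}\ge(k/12)\cdot3\beta b,$$

so $|A|\ge kb/16$. At most $2k/\Delta=kb/32$ nodes have degree above $\Delta$ in $G^+$. Thus the set $B$ of marked nodes of degree at most $\Delta$ has size at least $kb/32$.

If $\gamma k<4$, take $U=\emptyset$. Otherwise, start with the four hubs and enlarge $U$ in two phases. A phase stops early if its next node would make $e(U)$ exceed $\gamma k$.

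- The first phase adds the non-hub nodes outside $B$ in order of decreasing degree. The $i$th of them adds at most $\min\{2k/i,\,i+3\}\le\sqrt{2k}+3$ edges.
- The second phase adds the nodes of $B$. Each adds between $4$ and $\Delta$ edges.

If the second phase stops early, then $e(U)>\gamma k-\Delta$. If it does not, it adds at least $kb/8\ge2\sqrt k\ge\sqrt{2k}+3$ edges. In that case the first phase cannot have stopped early either, so $U$ contains all nodes.

Lemma 3 applies in every case. The constraint $\vartheta=\beta k$ holds automatically, and Lemma 2 completes the proof. □

*2) Proof of Theorem 1, part 3:* Fix a marked graph $(H,A)$ of positive cost, and let $\Delta=|V(H)|+4$. Build the ensemble on the disjoint union of

$$N=\Big\lfloor\frac{k-\Delta-4-1/\tau}{\max\{K(H,A),|A|/\tau\}}\Big\rfloor$$

copies of $(H,A)$. Then $G^+$ has at most $k-\Delta$ edges. In $G$ and $G'$, the hubs have degree $N|A|+1\le\tau k$. All other degrees are at most $\Delta$, which is at most $\tau k$ for large $k$.

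Add nodes to $U$ one at a time, hubs first, and stop before $e(U)$ exceeds $\gamma k$. Each step adds at most $\Delta$ edges, so Lemma 3 applies. Lemma 2 gives $\log n^*\ge N\log R(H,A)-O(1)$. Divide by $k$, let $k\to\infty$, and take the supremum over $(H,A)$. □

**Remark 1.** Let $H$ consist of $N\ge3$ isolated marked nodes. Both models then have maximum neighborhood weight $\vartheta=\beta(N+1)$, and the proof of Lemma 2 gives $-2\log\sum_x\sqrt{P(x)P'(x)}\le2(\cosh4\beta)^{-N}$. For $\beta>\frac12\log2$, this is exponentially smaller than the lower bound of order $e^{-2\vartheta}$ asserted in [1, Eq. (142)] on the basis of [2]. That inequality therefore does not hold in general. This explains why part 3 of Theorem 1 can exceed the sufficient condition stated in [1, Theorem 4]. Our proofs do not use the inequality.

## V. Proofs of Sufficient Conditions

Let $W$ be the set of endpoints of the edges of the two graphs, so that $|W|\le4k$. The decoder first estimates $W$, and then recovers each graph on the estimated set.

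We show that the first step fails with probability at most $\varepsilon/2$. We also show that the second step, when run on the true $W$, fails with probability at most $\varepsilon/4$ for each graph. Theorem 2 then follows from a union bound, which allows the two steps to use the same samples.

### A. Locating the Non-isolated Nodes

For a pair $uv$, let $T_i(uv)$ be the sum of $\lambda x_ux_v-\log\cosh\lambda$ over the samples of model $i$. Put $\xi=L+\ell$. Flag a non-shared pair if $\max\{T_1,T_2\}\ge\xi$, and flag a shared pair if $T_1+T_2\ge2\xi$. Let $\hat W$ be the set of endpoints of the flagged pairs.

**Lemma 4.** *If $nD\ge(\sqrt L+5\sqrt\ell)^2$, then $\hat W=W$ with probability at least $1-\varepsilon/2$.*

*Proof.* If $u\notin W$, then $x_ux_v$ is uniform under both models, so $\mathbb Ee^{T_i}=1$. There are at most $e^L$ non-shared pairs and at most $e^{2L}$ shared pairs. By Markov's inequality, some pair with an endpoint outside $W$ is flagged with probability at most $2e^{L-\xi}+e^{2L-2\xi}\le3e^{-\ell}$.

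If $uv$ is an edge of model $i$, then $\mathbb E[x_ux_v]\ge\tanh\lambda$ by (1). For $r\in[0,\frac12]$, this gives $\mathbb Ee^{-rT_i}\le e^{n\phi(r)}$, where

$$\phi(r)=\log\cosh((1-r)\lambda)-(1-r)\log\cosh\lambda.$$

We have $\phi(0)=0$ and $\phi'(0)=-D$. By (3), $\phi''(r)\le\lambda^2\operatorname{sech}^2(\lambda/2)\le8D(\lambda/2)\le8D$. Hence $\phi(r)\le-rD+4r^2D$. Taking $r=(nD-\xi)/(8nD)$ gives

$$\mathbb P(T_i<\xi)\le\exp\Big(-\frac{(nD-\xi)^2}{16nD}\Big)\le e^{-\ell},$$

where the last step uses $\sqrt{nD}\ge\sqrt\xi+4\sqrt\ell$. For a shared edge, the same computation gives $\mathbb P(T_1+T_2<2\xi)\le e^{-2\ell}$.

The total failure probability is at most $(2k+3)e^{-\ell}\le\varepsilon/2$. □

### B. Separation Between Models

The log-likelihood ratio of two Ising models has the form

$$f(x)=c+\sum_{i<j}w_{ij}x_ix_j.\tag{7}$$

We bound from below the probability that such a function stays away from zero. For $\theta\in\mathcal M$ and $S\subseteq V$, let $H$ be the graph of $\theta$ with $S$ deleted, and define

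$$g_j=\sum_{i\in S}\theta_{ij}\quad(j\notin S),\qquad\Gamma_\theta(S)\triangleq\langle e^{g\cdot y}\rangle_H.\tag{8}$$

**Lemma 5.** *Let $\theta\in\mathcal M$. Let $f$ be of the form (7) and involve at most $m$ variables, and let $a=|w_{uv}|>0$. There is a set $S\supseteq\{u,v\}$ with $|S|\le4$ such that*

$$P_\theta\Big(|f|\ge\frac a{6m}\Big)\ge\frac{e^{-12\beta}}{16\,\Gamma_\theta(S)}.$$

*Proof.* Put $\eta=a/(6m)$. Given $S$, write $x=(s,y)$ with $s=x_S$. We first find a set $S$ with the following property.

> $(*)$ For every $y$ and every $h\in\mathbb R^S$, some $s$ satisfies both $s\cdot h\ge0$ and $|f(s,y)|\ge\eta$.

Call a set $T$ *active* if, whatever the values of the other variables, some assignment on $T$ gives $|f|\ge\eta$. A disjoint union $S=T\cup T'$ of two active sets satisfies $(*)$. To see this, suppose without loss of generality that $\sum_{i\in T}|h_i|\le\sum_{i\in T'}|h_i|$. Align the spins in $T'$ with the signs of $h$. Then every assignment on $T$ has $s\cdot h\ge0$, and one of them has $|f|\ge\eta$.

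Call a pair $ij$ *heavy* if $|w_{ij}|\ge\eta$. A heavy pair is active, because the average of $x_ix_jf$ over $(x_i,x_j)$ equals $w_{ij}$. The pair $uv$ is heavy.

*Case 1: Two disjoint heavy pairs together contain $u$ and $v$.* Take $S$ to be their union.

Outside Case 1, every heavy pair meets $\{u,v\}$. Let $J$ be the set of nodes other than $u$ and $v$ that belong to a heavy pair.

*Case 2: $|J|\le1$.* Take $S=\{u,v\}\cup J$. No pair between $S$ and its complement is heavy, so these pairs contribute at most $3m\eta=a/2$ to $|f|$. For fixed $y$, the remaining part $f_0(s)$ of $f$ is even in $s$. Averaging $s_us_vf_0(s)$ shows that $|f_0(s)|\ge a$ for some $s$. Both $s$ and $-s$ then give $|f|\ge a/2\ge\eta$, and one of them has a nonnegative inner product with $h$.

*Case 3: $|J|\ge2$.* If both $u$ and $v$ formed heavy pairs with nodes of $J$, there would be heavy pairs $uj$ and $vj'$ with distinct $j,j'\in J$, which is Case 1. So one of them, say $v$, belongs to no heavy pair except $uv$. The average of $x_vf$ over $x_v$ then has magnitude at least $a-m\eta\ge\eta$, so $\{v\}$ is active. Take $S=\{v\}\cup\{u,j\}$ for any $j\in J$.

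Thus $(*)$ holds in all cases. Next, let $\mu$ be the Ising distribution of $y$ obtained from $\theta$ by deleting $S$. Let $h_i(y)=\sum_{j\notin S}\theta_{ij}y_j$ for $i\in S$, and let $I(s)$ be the interaction inside $S$, so that $|I|\le6\beta$. Then

$$P_\theta(s,y)=\frac{\mu(y)\,e^{I(s)+s\cdot h(y)}}{\sum_{s'}e^{I(s')}\,\mathbb E_\mu e^{s'\cdot h}}.$$

For each $y$, choose $s$ by $(*)$ with $h=h(y)$. The sum of the corresponding numerators is at least $e^{-6\beta}$.

For the denominator, write $s'\cdot h(y)=\sum_jg'_jy_j$, where $|g'_j|\le g_j$. Expanding the exponential gives

$$\mathbb E_\mu e^{s'\cdot h}=\sum_{B\subseteq V\setminus S}\mathbb E_\mu[y_B]\prod_{j\in B}\sinh g'_j\prod_{j\notin B\cup S}\cosh g'_j.$$

By (1), $0\le\mathbb E_\mu[y_B]\le\langle y_B\rangle_H$, so this sum is at most $\Gamma_\theta(S)$. The denominator is therefore at most $16e^{6\beta}\Gamma_\theta(S)$. □

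**Lemma 6.** *If $\theta\in\mathcal M$ and $|S|\le4$, then $\Gamma_\theta(S)\le e^{4\beta}\bar\Lambda$.*

*Proof.* The field $g$ in (8) lies in the polytope

$$\Big\{g\in[0,4\beta]^{V(H)}:\ \sum_jg_j\le\min\{\beta(k-e(H)),\,4\vartheta\}\Big\}.$$

The convex function $g\mapsto\langle e^{g\cdot y}\rangle_H$ attains its maximum at a vertex of this polytope. A vertex has at most one coordinate outside $\{0,4\beta\}$. Setting that coordinate to zero loses a factor of at most $e^{4\beta}$.

The resulting field is $4\beta\mathbf 1_A$, with $K(H,A)\le k$ and $|A|\le\vartheta/\beta=\tau k$. By Definition 3, $R(H,A)\le\bar\Lambda$. □

### C. Proof of Theorem 2, Part 1

For a family of events $\mathcal A$ and $\nu>0$, define the pseudometric

$$\rho_\nu(P,Q)\triangleq\sup_{F\in\mathcal A}\Big|\log\frac{P(F)+\nu}{Q(F)+\nu}\Big|.$$

**Lemma 7** (Li, Long, and Srinivasan [11]). *Let $\mathcal A$ have VC dimension at most $d$, where $d\ge1$, and let $\nu,\alpha,\delta\in(0,\frac14]$. Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. There is an absolute constant $C$ such that $\rho_\nu(\hat P,P)\le\alpha$ with probability at least $1-\delta$ whenever*

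$$n\ge\frac{C}{\alpha^2\nu}\Big(d\log\frac1\nu+\log\frac1\delta\Big).$$

The result in [11] is phrased in terms of $|\hat P(F)-P(F)|/(2\nu+\hat P(F)+P(F))$. This ratio is at most $\tanh(\alpha/2)$ exactly when the logarithm above has magnitude at most $\alpha$. By Bernstein's inequality and a union bound, the lemma also holds with $\log(2|\mathcal A|)$ in place of $d\log(1/\nu)$.

We pair Lemma 7 with the following observation. Let $\eta\in(0,1]$, and let $F\in\mathcal A$ satisfy $P(F)\ge\nu$. If $\log(Q/P)\ge\eta$ throughout $F$, or if $\log(Q/P)\le-\eta$ throughout $F$, then

$$\rho_\nu(P,Q)\ge3\eta/8>\eta/3.\tag{9}$$

Indeed, the ratio $(Q(F)+\nu)/(P(F)+\nu)$ is at least $(1+e^\eta)/2\ge e^{\eta/2}$ in the first case. It is at most $(1+e^{-\eta})/2\le e^{-\eta/2+\eta^2/8}$ in the second.

Now fix one of the two models and call it $\theta$. Let $\mathcal M_W$ consist of the models in $\mathcal M$ with all edges inside $W$. Let $\mathcal A$ consist of the sets $\{f\ge0\}$, where $f$ has the form (7) in the variables of $W$. These functions form a vector space of dimension at most $8k^2$, which bounds the VC dimension of $\mathcal A$ [14]. Set

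$$\nu=\frac{e^{-16\beta}}{32\bar\Lambda},\qquad\eta=\frac{\tilde\lambda}{24k}.$$

The decoder outputs the graph of any $\hat\theta\in\mathcal M_W$ with $\rho_\nu(\hat P,P_{\hat\theta})\le\eta/6$.

Since $\log\bar\Lambda\le\beta k$, we have $\log(1/\nu)=O(ke^\beta)$. By Lemma 7, the stated sample size ensures $\rho_\nu(\hat P,P_\theta)\le\eta/6$ with probability at least $1-\varepsilon/4$. On this event, $\hat\theta$ exists and $\rho_\nu(P_\theta,P_{\hat\theta})\le\eta/3$.

Suppose that $E(\hat\theta)\ne E(\theta)$. Then $f=\log(P_{\hat\theta}/P_\theta)$ has a coefficient $w_{uv}$ of magnitude at least $\lambda$. Lemmas 5 and 6, with $m=4k$, give $P_\theta(|f|\ge\eta)\ge2\nu$. One of the events $\{f\ge\eta\}$ and $\{f\le-\eta\}$ thus has probability at least $\nu$. Both belong to $\mathcal A$, so (9) gives a contradiction. □

### D. Proof of Theorem 2, Part 2

Fix $\lambda$ and $\beta$, and write $\kappa=\kappa(\beta)$. Constants in this subsection may depend on $\lambda$ and $\beta$. By part 1, we may assume that $k$ is larger than any such constant.

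To remove the polynomial factor, we show that all but a bounded number of couplings can be learned from exponentially fewer than $\Lambda_k$ samples.

**Lemma 8.** *There is $\sigma\in(0,\kappa]$, depending only on $\beta$, with the following property. If $\theta\in\mathcal M$, $|S|\le4$, and $S$ contains a node of degree at most $\sigma k/(4\beta)$, then $\Gamma_\theta(S)\le e^{(\kappa-3\sigma/4)k}$.*

*Proof.* Let $\kappa_3$ be the supremum, over marked graphs of positive cost, of

$$\frac{\log\big\langle\exp\big(3\beta\sum_{v\in A}y_v\big)\big\rangle_H}{e(H)+3|A|}.$$

Put $r=e(H)/(e(H)+3|A|)$. By Jensen's inequality, the numerator is at most $\frac34\log R(H,A)$, so the ratio is at most $\kappa(1-r/4)$. By (5), the ratio is also at most $\frac13\log\cosh3\beta+\beta r$.

We have $\frac13\log\cosh3\beta<\frac14\log\cosh4\beta\le\kappa$. Using the second bound for small $r$ and the first bound otherwise, we obtain $\kappa_3<\kappa$. Set $\sigma=\kappa-\kappa_3$.

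Removing the contribution of the low-degree node from the field in (8) changes $g\cdot y$ by at most $\sigma k/4$. The remaining field $g'$ lies in $[0,3\beta]^{V(H)}$ and satisfies $e(H)+\beta^{-1}\sum_jg'_j\le k$. The function

$$g'\mapsto\log\langle e^{g'\cdot y}\rangle_H-\kappa_3\Big(e(H)+\beta^{-1}\sum_jg'_j\Big)$$

is convex, and it is nonpositive at the corners of this box. It is therefore nonpositive throughout the box. Hence $\log\Gamma_\theta(S)\le\kappa_3k+\sigma k/4=(\kappa-3\sigma/4)k$. □

The decoder uses two rounds with disjoint sets of samples. Each round is allowed failure probability $\varepsilon/8$.

*1) Round 1:* Run the fit of Section V-C with the parameters

$$\nu_1=\tfrac1{32}e^{-12\beta-(\kappa-3\sigma/4)k},\qquad\eta_1=\frac1{24k^3}.$$

By Lemma 7, $O(k^9e^{(\kappa-3\sigma/4)k}\log(1/\varepsilon))$ samples yield $\hat\theta\in\mathcal M_W$ with $\rho_{\nu_1}(P_\theta,P_{\hat\theta})\le\eta_1/3$. This sample size is $O(\Lambda_k\log(1/\varepsilon))$, because $k^{-1}\log\Lambda_k\to\kappa$ by Theorem 3.

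Let $U$ be the set of nodes whose degree in $\hat\theta$ exceeds $\sigma k/(4\beta)$. Then $|U|\le m_0\triangleq\lceil8\beta/\sigma\rceil$.

Suppose that $|\theta_{uv}-\hat\theta_{uv}|\ge k^{-2}$ for some pair $uv$ not contained in $U$. Apply Lemmas 5 and 8 under $P_{\hat\theta}$ to $f=\log(P_\theta/P_{\hat\theta})$, with $m=4k$. They give $P_{\hat\theta}(|f|\ge\eta_1)\ge2\nu_1$, and (9) gives a contradiction.

Since $\theta$ and $\hat\theta$ differ on at most $2k$ pairs, it follows that $\theta$ belongs to

$$\mathcal M'\triangleq\Big\{\theta'\in\mathcal M_W:\ \sum_{uv\not\subseteq U}|\theta'_{uv}-\hat\theta_{uv}|\le2/k\Big\}.$$

*2) Round 2:* Condition on a successful first round. Let $\mathcal A$ now be the family of all events determined by $x_U$, so that $|\mathcal A|\le2^{2^{m_0}}$. Set

$$\nu_2=\frac{e^{-16\beta}}{32\Lambda_k},\qquad\eta_2=\frac{\tilde\lambda}{12m_0}.$$

With $\hat P$ computed from the new samples, output the graph of any $\theta'\in\mathcal M'$ with $\rho_{\nu_2}(\hat P,P_{\theta'})\le\eta_2/6$. By the finite-family form of Lemma 7, $O(\Lambda_k\log(1/\varepsilon))$ samples ensure that $\theta'$ exists and that $\rho_{\nu_2}(P_\theta,P_{\theta'})\le\eta_2/3$.

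Let $f=\log(P_{\theta'}/P_\theta)$, and let $f_0$ consist of its constant term and its terms inside $U$. Since $\theta,\theta'\in\mathcal M'$, the coefficients of $f-f_0$ have total magnitude at most $4/k$. For large $k$, we have $4/k\le\eta_2<\lambda$.

If the graphs of $\theta$ and $\theta'$ differ, then $f_0$ must therefore have a coefficient $w_{uv}$ of magnitude at least $\lambda$. Lemmas 5 and 6, with $m=m_0$, give $P_\theta(|f_0|\ge2\eta_2)\ge2\nu_2$. The events $\{f_0\ge2\eta_2\}$ and $\{f_0\le-2\eta_2\}$ belong to $\mathcal A$, and on them $f\ge\eta_2$ and $f\le-\eta_2$, respectively. Again (9) gives a contradiction, so the output is correct. □

## VI. Conclusions

For two structurally similar edge-bounded Ising models, the sample complexity is the larger of two costs. The first is the cost of locating the non-isolated nodes. It is $L/D$ to leading order for fixed $k$, and similarity can reduce it by up to one half. The second is the cost of resolving the edges among a few nodes of high degree. It is of order $\Lambda_k(\beta)\log(1/\varepsilon)$ for every split of the edge budget.

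Three questions remain: a closed form for $\kappa(\beta)$ when $\beta<0.61$, the optimal rate when (2) fails, and whether a decoder that avoids exhaustive search attains these rates.

## Appendix A: Proof of Theorem 3

### A. Strong Couplings

Let $t=\tanh\beta$. By (5), $R(H,A)\le(1+t)^{e(H)}(\cosh4\beta)^{|A|}$. This is at most $(\cosh4\beta)^{K(H,A)/4}$ provided that $(1+t)^4\le\cosh4\beta$, or equivalently

$$(1+t)^6(1-t)^2\le1+6t^2+t^4.$$

For $t\ge\frac12$, the left side decreases and the right side increases. At $t=0.54$, the left side is below $2.823$ and the right side is above $2.834$. Since $\tanh0.61>0.54$, this and (4) prove part 1.

### B. The Bound $\kappa(\beta)\le c_*\beta^2$

Fix $(H,A)$. Let $m_v\in[0,1)$ be the mean of $y_v$ in the Ising model on $H$ with external field $4\beta\mathbf 1_A$. Convexity of the log-partition function in the field gives

$$\log R(H,A)\le4\beta\sum_{v\in A}m_v.\tag{10}$$

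We need the mean-field inequality of [12] in the following form, and we include its short proof:

$$\operatorname{artanh}m_v\le4\beta\mathbf 1_A(v)+\beta\sum_{u:\,uv\in E(H)}m_u.\tag{11}$$

Let primes refer to the model with the edge $uv$ deleted. By (1),

$$m_v=\frac{m'_v+tm'_u}{1+t\,\mathbb E'[y_uy_v]}\le\frac{m'_v+tm'_u}{1+tm'_um'_v}.$$

By the addition formula for $\tanh$ and the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$\operatorname{artanh}m_v\le\operatorname{artanh}m'_v+\operatorname{artanh}(tm'_u)\le\operatorname{artanh}m'_v+\beta m'_u.$$

Delete the edges at $v$ one at a time. Deletions do not increase any mean, so (11) follows.

Define $\chi(x)=x/\operatorname{artanh}x$, with $\chi(0)=1$. Multiply (11) by $\chi(m_v)\le1$ and sum over $v$:

$$\sum_vm_v\le4\beta|A|+\beta\sum_{uv\in E(H)}\big[m_u\chi(m_v)+m_v\chi(m_u)\big].\tag{12}$$

To bound the bracket, let $F(s)=\chi(\sqrt s)^2$. With $s=\tanh^2z$, we have

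$$F'(s)=-\frac{\sinh2z-2z}{2z^3}.$$

The power series of $\sinh$ shows that this decreases in $z$, so $F$ is concave.

The function $sF(s)=(z^{-1}\tanh^2z)^2$ has an interior maximizer $s_*$. Write $F_*=F(s_*)$. Then $\sqrt{s_*F_*}=c_*/8$ and $F'(s_*)=-F_*/s_*$. The tangent line at $s_*$ gives $s/s_*+F(s)/F_*\le2$ for all $s\in[0,1)$. By the inequality of arithmetic and geometric means, for $x,x'\in[0,1)$,

$$\frac{x\chi(x')+x'\chi(x)}{\sqrt{s_*F_*}}\le\frac12\Big(\frac{x^2}{s_*}+\frac{F(x'^2)}{F_*}+\frac{x'^2}{s_*}+\frac{F(x^2)}{F_*}\Big)\le2.$$

Each bracket in (12) is thus at most $c_*/4$. Since $c_*\ge4$, inequalities (10) and (12) give $\log R(H,A)\le c_*\beta^2K(H,A)$.

The lower bound $\kappa(\beta)\ge\frac14\log\cosh4\beta$ comes from a single marked node.

### C. A Matching Construction as $\beta\to0$

Let $z$ maximize $z^{-1}\tanh^2z$. Put $\zeta=z/\tanh z>1$ and $M=\lfloor\zeta/\beta\rfloor$. Fix positive integers $r$ and $N$. Let $H$ consist of $N$ disjoint $M$-cliques, all marked, together with $r$ unmarked nodes joined to every clique node. As $\beta\to0$,

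$$\beta^2K(H,A)=\beta^2N\Big[\binom M2+(r+4)M\Big]\longrightarrow\frac{N\zeta^2}2.\tag{13}$$

Let $\varphi(j)$ be the expectation of $\exp(j\beta\sum_vy_v)$ on one isolated clique. This function is even and increases with $|j|$. Summing over the spins $a\in\{-1,1\}^r$ of the unmarked nodes gives

$$R(H,A)=\frac{\sum_a\varphi(4+\sum_ia_i)^N}{\sum_a\varphi(\sum_ia_i)^N}\ge2^{-r}\Big(\frac{\varphi(r+4)}{\varphi(r)}\Big)^N.$$

On an $M$-clique with coupling $\zeta/M$, the average spin concentrates at $\pm\bar m$ as $M\to\infty$, where $\bar m$ is the positive solution of $\bar m=\tanh(\zeta\bar m)$ [15, Ch. 2]. Here $\bar m=\tanh z$.

Replacing the coupling $\zeta/M$ by $\beta$ changes probabilities by a factor of at most $e^\zeta$, so the concentration persists. By symmetry, the bounded variable $\beta\sum_vy_v$ converges in law to the uniform distribution on $\{-z,z\}$. Hence $\varphi(j)\to\cosh jz$, and

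$$\liminf_{\beta\to0}\frac{\log R(H,A)}{\beta^2K(H,A)}\ge\frac2{\zeta^2}\Big[\log\frac{\cosh(r+4)z}{\cosh rz}-\frac{r\log2}N\Big].\tag{14}$$

Taking $r$ large and then $N$ large makes the right side arbitrarily close to $8z/\zeta^2=c_*$. This completes part 2.

### D. Uniformity in $\beta$

We always have $\log\Lambda_k\le\kappa(\beta)k$. For the reverse bound, it suffices to consider subsequences along which $\beta$ converges in $[0,\infty]$.

- If $\beta\to\infty$, use part 1.
- If $\beta\to0$, use the construction above with $r$ and $N$ fixed. By (13), $k/K(H,A)\to\infty$. Lemma 1 and (14), with $r$ and $N$ then taken large, give $\log\Lambda_k\ge(c_*-o(1))\beta^2k$.
- Suppose $\beta\to\beta_0\in(0,\infty)$. Since $|\partial_\beta\log R(H,A)|\le2K(H,A)$, each ratio $K^{-1}\log R$ is $2$-Lipschitz in $\beta$, and so is $\kappa$. Apply Lemma 1 to a fixed marked graph that is nearly optimal at $\beta_0$.

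This proves part 3. □

## Appendix B: Proof of Theorem 4

*Part 1.* Here $\ell$ is fixed and $L\ge\log p\to\infty$. By (3), the first choice of $n_0$ in Theorem 2 is at most $C(k,\beta,\varepsilon)/D=o(L/D)$. Thus Theorem 2 and part 1 of Theorem 1 both give $(1+o(1))L/D$.

*Part 2.* We have $\log p\le L\le2\log p$. By (4), $\ell=O(\Lambda_k\log(1/\varepsilon))$. The second choice of $n_0$ in Theorem 2 therefore gives the upper bound.

For the lower bound, (4) gives $\Lambda_{k_0}\ge e^{-4\beta\lceil68/b\rceil}\Lambda_k$. Also, $\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon$. Part 2 of Theorem 1 then yields $n^*=\Omega(\Lambda_k\log(1/\varepsilon))$. Part 1 of Theorem 1, together with $n^*\ge1$, yields $n^*=\Omega(\log p)$.

*Part 3.* The assumptions imply $kb^2\to\infty$ and $k_0/k\to1$. Part 2 of Theorem 1 and part 3 of Theorem 3 give the lower bound. By (3) and part 1 of Theorem 2,

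$$\log n^*\le\log\bar\Lambda+\log\log p+O\big(\beta+\log(2k/\tilde\lambda)\big).\tag{15}$$

We have $\log\bar\Lambda\le\kappa(\beta)k$. By (4), $\kappa(\beta)k\ge\frac34\beta bk$, so the other terms in (15) are $o(\kappa(\beta)k)$.

*Part 4.* Part 3 of Theorem 1 gives the lower bound. The upper bound follows from (15) and $\log\bar\Lambda\le\kappa(\beta,\tau)k$. □
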